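# Selective Annotation: Near-Tight Inapproximability for Logistic Regression under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how well the *selective annotation problem* (SAP) can be approximated. SAP asks for a smallest subset of a dataset whose trained model is within $\zeta$ of the full-data model in normalized cross-entropy accuracy. Wu, Liu, Chen and Fan proved it NP-hard. We consider binary logistic regression with $n$ samples in the unit ball and parameter norm at most $\Gamma$, where $O(\Gamma^2/\zeta^2)$ random samples suffice.

Assume the Exponential Time Hypothesis (ETH), and fix $\zeta\le 1/2$ and $\delta\in(0,1)$. We show that no deterministic algorithm running in time $n^{O(r^{1-\delta})}$ can tell whether $r=\mathrm{polylog}\,\Gamma$ samples suffice or $\Omega(\Gamma^2/\zeta^2)$ are needed. This holds even if all labels are known and the subset may be reweighted. In the worst case, therefore, the approximation ratio of random sampling cannot be improved beyond polylogarithmic factors without nearly exhaustive search. The hard datasets are high-dimensional and much larger than $\Gamma$. For unweighted subsets, we also show that a ratio of $n^{1-\delta}$ is NP-hard. The main tool is a gluing lemma for local distributions of small support.

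Additional Key Words and Phrases: Selective annotation, Data selection, Hardness of approximation, Approximate Carathéodory theorem

## 1 Introduction

A model trained on a few well-chosen samples can sometimes label a dataset as accurately as one trained on all of it. Wu, Liu, Chen and Fan [24] formalize the search for such samples as SAP. They prove it NP-hard and develop SALT, a framework that selects samples greedily and trains on a weighted version of them.

Their reduction starts from set cover. It uses logistic regression trained by one gradient step, and it rules out exact solutions only. Their $(1-1/e)$ bound concerns the coverage gained in one round, not the number of annotations. Neither result says how close an efficient method can come to the minimum.

**Approximation.** We ask: *if a very small good subset exists, can one efficiently find a subset that is at least smaller than random sampling would need?* Since set cover has a logarithmic approximation, one might expect so. A convincing negative answer must meet three requirements.

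- *The gap must be huge.* It has to span almost the whole range from one sample to the random-sampling bound.
- *Weights must not help.* Weights turn integer constraints into linear programs, which defeats simple reductions.
- *Training must be easy.* The difficulty should lie in selection, and should survive retuning or rescaling the model.

**Results.** We meet all three for binary logistic regression without a bias term, the model used in the reduction of [24].

*(1) A near-tight lower bound* (Theorem 3, Corollary 4). Under ETH, for fixed $\zeta\le1/2$, it is hard to distinguish an optimum of $r=\mathrm{polylog}\,\Gamma$ from one of $\Omega(\Gamma^2/\zeta^2)$. The latter matches random sampling up to an absolute constant. The bound holds against time $n^{O(r^{1-\delta})}$, whereas $n^r$ training runs suffice to try all small subsets.

*(2) Robustness.* The negative case of Theorem 3 covers every model that is a nonnegative combination of the selected label-signed samples, of any norm. In the positive case, $r$ unweighted samples label the whole dataset correctly. In the negative case, every such model built from $o(\Gamma^2)$ samples labels at most a $1/2+o(1)$ fraction correctly.

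*(3) Hardness of sparse convex combinations* (Theorem 6). If the origin lies in the convex hull of vectors in the unit ball, a greedy algorithm finds at most $q$ of them whose hull is within $1/\sqrt q$ of it. Under ETH, polynomial-time algorithms cannot improve this distance by more than a polylogarithmic factor, even when $\mathrm{polylog}\,q$ of the vectors sum to zero.

*(4) A bound in the dataset size* (Theorem 2). For unweighted subsets, exact training and fixed $\zeta,\delta\in(0,1)$, approximating SAP within $n^{1-\delta}$ is NP-hard.

**Organization.** Section 2 discusses earlier work. Section 3 states the problem and the bounds. Section 4 develops the gluing lemma, Section 5 builds the hard datasets, and Section 6 concludes. The appendices contain complete proofs.

## 2 Related Work

Earlier work falls into four groups.

**Data selection.** Core-set methods bound the loss of a subset through clustering costs [3, 22]. Ma et al. [17] and Hanneke et al. [14] study how well a fixed learner can do on the best small subset. These works bound the quality of subsets. We study the computational cost of competing with the best subset of a given dataset.

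**Hardness of selection.** The closest result is [24, Theorem 1]. Finding a minimum teaching set for an explicitly given concept class is a set cover problem [11]. Nearest-neighbor condensing is hard to approximate [12]. Recent work proves lower bounds on certificate sizes for circuits and transformers [4], and hardness of differentially private coresets [10]. We know of no earlier bound that matches random sampling for a convex learner.

**Sparse solutions.** Sparse solutions of linear systems are hard to approximate [1, 2, 9], but the gap in these reductions is smaller than the optimum. Parameterized set cover has gaps much larger than the optimum [16]. Its constraints are inequalities, however, and its gap is at most logarithmic in the size of the universe. The $1/\sqrt q$ rate in Maurey's approximate Carathéodory theorem is tight on inputs that have no sparse solution [19]. Theorem 6 concerns inputs that do have one.

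**Local-to-global arguments.** We borrow three ideas.

1. Listing the satisfying assignments of large groups of clauses follows Dinur and Manurangsi [8] and Manurangsi [18]. Soundness against short lists of assignments is studied in [13].
2. Encoding consistency as cancellation of vectors is in the style of [2].
3. Telescoping entropies is the basis of correlation rounding [5, 21].

Correlation rounding conditions on more and more variables, so it needs a local distribution for every tuple of them. We instead pass to smaller and smaller intersections of a few large sets. Intersections add nothing to the size of the planted solution, and this is what makes the gap superpolynomial in that size.

## 3 Approximating Selective Annotation

This section states the problem with two initial bounds (Section 3.1), and then the main result (Section 3.2).

### 3.1 The Problem

**Preliminaries.** Norms are Euclidean, and $\log$ is to base 2. Fixed parameters are rational.

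*Datasets.* A dataset $D$ is a list of $n$ samples $(x_i,y_i)$ with $\|x_i\|\le1$ and $y_i\in\{\pm1\}$. Repetitions are allowed, as in [24]. Only the *signed samples* $a_i=y_ix_i$ matter below, so we specify those. The labels can then be chosen freely.

*Accuracy.* A model $\theta$ has *margin* $\langle\theta,a_i\rangle$ on sample $i$, and labels it *correctly* if the margin is positive. Its normalized cross-entropy accuracy [24] is
$$\mathrm{acc}(\theta)=\frac1n\sum_{i=1}^n G(\langle\theta,a_i\rangle),\qquad G(t)=1-\log(1+e^{-t}).$$
The function $G$ is concave, strictly increasing and $(1/\ln2)$-Lipschitz. It satisfies $G(0)=0$, $G<1$ and $G(t)\le t/(2\ln2)$.

*Training.* For nonempty $S\subseteq D$, let $\theta_S$ maximize $\sum_{i\in S}G(\langle\theta,a_i\rangle)$ over $\|\theta\|\le\Gamma$. This is exact empirical risk minimization. The radius $\Gamma$ plays the role of the spectral-norm bound in [24].

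**Problem.** We study SAP with all labels revealed, which can only help an algorithm.

- *Input:* A dataset $D$, a radius $\Gamma$ and a tolerance $\zeta$.
- *Output:* A nonempty $S\subseteq D$ with $\mathrm{acc}(\theta_S)\ge\mathrm{acc}(\theta_D)-\zeta$.
- *Objective:* Minimize $|S|$.

*Conic models.* Call $\theta$ *conic on $S$* if $\theta=\sum_{i\in S}\alpha_ia_i$ with all $\alpha_i\ge0$.

In all our hard datasets, some vector has positive inner product with every $a_i$. Hence for weights $w_i\ge0$, not all zero, the objective $\sum_{i\in S}w_iG(\langle\theta,a_i\rangle)$ has no stationary point. Its maximizers over a centered ball form a convex subset of the sphere, so there is exactly one. It satisfies
$$\lambda\theta=\sum_{i\in S}\frac{w_i}{1+e^{\langle\theta,a_i\rangle}}\,a_i\quad\text{for some }\lambda>0.\tag{1}$$
Thus weighted training gives a conic model, for all weights and radii. So do ridge-regularized training and gradient descent from zero, including the one-step learner of [24].

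The benchmark is the following standard bound.

**Proposition 1:** *A uniformly random subset $S$ of size $m$ satisfies $\mathbb E[\mathrm{acc}(\theta_D)-\mathrm{acc}(\theta_S)]\le3\Gamma/\sqrt m$. Hence $\min\{n,\lceil36\Gamma^2/\zeta^2\rceil\}$ random samples meet tolerance $\zeta$ with probability at least $1/2$.* □

**Proof sketch:** Apply symmetrization and contraction (Appendix A). □

Without weights, a short reduction already gives a strong lower bound.

**Theorem 2:** *Fix $\varepsilon\in(0,1)$. For datasets with $\Gamma=O_\varepsilon(\sqrt n)$ and $\mathrm{acc}(\theta_D)\ge1-\varepsilon$, it is NP-hard to distinguish the following cases.*

- *(Yes) Some $S$ with $|S|\le n^\varepsilon$ has $\mathrm{acc}(\theta_S)\ge1-\varepsilon$.*
- *(No) Every nonempty $S$ has $\mathrm{acc}(\theta_S)\le|S|/n+\varepsilon$.*

*In particular, for fixed $\zeta,\delta\in(0,1)$, approximating SAP within $n^{1-\delta}$ is NP-hard.* □

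**Proof sketch:** A few samples carry a weak useful signal under a stronger noise. The noise cancels only when they form an exact cover (Appendix B). □

With weights, a fractional exact cover would cancel the noise, and linear programming finds one whenever it exists. The main result must therefore rule out *sparse fractional* solutions.

### 3.2 Main Result: An Overview

ETH asserts that, for some $c>0$, 3SAT on $v$ variables cannot be decided in time $O(2^{cv})$ [15]. Algorithms below are deterministic. Our reductions are deterministic too, so the bounds extend to randomized algorithms under randomized ETH.

**Theorem 3:** *Assume ETH, and fix $\gamma>0$ and $\delta\in(0,1)$. There is a constant $A$ such that no algorithm solves the following promise problem in time $n^{O(r^{1-\delta})}$.*

*The input consists of integers $q$ and $r\le(\log q)^A$, the radius $\Gamma=4\gamma\sqrt q$, and a dataset of dimension at most $n$ with $O(\log n)$-bit entries and $\mathrm{acc}(\theta_D)\ge G(\gamma)-1/q$. The task is to distinguish the following cases.*

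- *(Yes) For some $S$ of size $r$, the model $\theta_S$ labels all of $D$ correctly, and $\mathrm{acc}(\theta_S)\ge\mathrm{acc}(\theta_D)-1/q$.*
- *(No) For every $m\ge1$, every model $\theta$ that is conic on $m$ samples satisfies:*
  - *(a) $\mathrm{acc}(\theta)\le(m+3)/q$;*
  - *(b) it labels at most a fraction $\frac12+\frac{m+2}{2q}$ of $D$ correctly; and*
  - *(c) if $\|\theta\|\le\Gamma$, then $\mathrm{acc}(\theta)\le2\gamma\sqrt{m/q}$.*

*In the hard instances, $q\to\infty$ and $q=(\log n)^{o(1)}$.* □

For large $\gamma$, the theorem separates accuracy near 1 from accuracy near 0. For small $\gamma$, it gives the right dependence on the tolerance.

**Corollary 4:** *Assume ETH, and fix $\zeta\in(0,1/2]$ and $\delta\in(0,1)$. For some constant $A'$, no algorithm running in time $n^{O(r^{1-\delta})}$ distinguishes the following cases, given $r\le(\log\Gamma)^{A'}$.*

- *(Yes) The optimum of SAP is at most $r$.*
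- *(No) Every subset that meets tolerance $\zeta$ has at least $2\cdot10^{-5}\,\Gamma^2/\zeta^2$ samples, even with arbitrary nonnegative weights and any training radius up to $\Gamma$.*

*In particular, no polynomial-time algorithm approximates SAP within $\Gamma^2/(\log\Gamma)^{A'+1}$.* □

The proof has two parts. Section 4 turns a formula into vectors for which near-cancellation of few vectors implies near-satisfiability. Section 5 places these vectors in a dataset where cancellation is the only way to generalize.

## 4 Gluing Distributions of Small Support

We start from the following consequence of the sparsification lemma [15], Dinur's quasilinear PCP [7] and degree reduction [20] (see also [8]).

**Gap-3SAT.** Under ETH, there are constants $a,d,\varepsilon_0>0$ for which the following task cannot be solved in time $2^{O(M/\log^aM)}$. The input is a 3CNF formula with $M$ clauses, in which each variable occurs in between 1 and $d$ clauses. The task is to decide whether it is satisfiable, or every assignment violates at least $\varepsilon_0M$ clauses.

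### 4.1 Objective and Overview

We cover the variables by $r$ sets, called *cells*. A fractional solution gives each cell a distribution over local assignments, with matching marginals on overlaps. We want small supports to force a good global assignment. This is not automatic.

**Example 1:** Take the constraints $x_1\ne x_2$, $x_2\ne x_3$ and $x_3\ne x_1$, with one cell each. Give each cell the uniform distribution on its two satisfying assignments. All marginals match and all supports have size two, yet the constraints cannot all be satisfied. □

To exclude such solutions, we place the variables at the nodes of trees. A distribution of support $q$ has at most $\log q$ bits of entropy. In a tree much deeper than $\log q$, a typical step from a subtree to a child subtree therefore loses little entropy. So the child subtree nearly determines the variables at its parent. One extra cell can hold the $u$-th child subtrees of *all* nodes. This cell is small, yet it predicts almost every variable.

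### 4.2 Deriving the Gap

*(1) Parameters.* Let $B$ be a constant integer, fixed in Appendix D, and let $M$ be large. Put
$$L=\lceil\log M\rceil,\quad q=4^{\lceil\sqrt L\rceil},\quad K=L^B,\quad J=\Big\lfloor\frac{4d\log q}{\varepsilon_0}\Big\rfloor+1,\quad R=KJ,\quad r=K+R.$$

*(2) Classes.* Split the clauses into $K$ groups of at most $\lceil M/K\rceil$ clauses. The *type* of a variable is the set of groups in which it occurs. The variables of one type form a *class*, and there are at most $K^d$ classes.

Add dummy variables of the same type to each class until its size is a multiple of $JR^{J-1}$. This adds at most $K^dJR^{J-1}=2^{O(\sqrt L\log L)}\le M/(2K)$ variables. There are now at most $4M$ variables.

*(3) Addresses.* In each class $X$, give every variable $x$ an *address* $w(x)$, a word over $\{1,\dots,R\}$ of length between $0$ and $J-1$. Do this so that each word of length $j$ is used exactly $|X|/(JR^j)$ times.

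*(4) Cells.* There are $r$ cells, of two kinds.

- The *clause cell* $P_g$ holds the variables whose type contains group $g$. An assignment to it is *allowed* if it satisfies that group.
- The *letter cell* $T_u$ holds the variables whose address contains the letter $u$. All assignments to it are allowed.

Each cell has at most $4M/K$ variables. Indeed, $|P_g|\le3\lceil M/K\rceil+M/(2K)$, and $T_u$ contains at most a fraction $J/R=1/K$ of each class.

**Lemma 5:** *Suppose each cell has a distribution supported on at most $q$ allowed assignments. Suppose that for any two cells, the marginals on their intersection are within total variation distance $\varepsilon_0/8$. Then some assignment violates fewer than $\varepsilon_0M$ clauses.* □

**Proof sketch:** Draw an assignment from a random letter cell $T_u$, and predict each variable from its $u$-th child subtree. Whether the predictions satisfy a clause of group $g$ depends only on $P_g\cap T_u$. This event can thus be evaluated under the distribution of $P_g$, where the predictions are usually right (Appendix C). □

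**Theorem 6:** *Assume ETH, and fix $\delta\in(0,1)$. There is a constant $A$ such that no algorithm solves the following promise problem in time $N^{O(r^{1-\delta})}$.*

*The input consists of a power $q$ of 4, an integer $r\le(\log q)^A$, and vectors $v_1,\dots,v_N\in\{0,\pm1/r\}^N$, each with fewer than $r$ nonzero entries. The task is to distinguish the following cases.*

- *(Yes) Some $r$ of the vectors sum to zero.*
- *(No) Every convex combination of at most $q$ of them has norm at least $\rho=1/(r^3\sqrt q)$.*

*In the hard instances, $q,r\to\infty$ and $q=(\log N)^{o(1)}$.* □

**Proof sketch:** Use one vector per allowed assignment, so that a combination records the differences of marginals. Then apply Lemma 5 (Appendix D). □

The value $\rho$ is optimal up to the factor $r^3$. In the Yes case, one can always add a vector whose inner product with the current sum is nonpositive. After $q$ such steps, the average has norm at most $1/\sqrt q$.

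## 5 From Vectors to Datasets

Fix a large instance of Theorem 6. The dataset consists mostly of $q$ clusters that reveal nothing useful about one another. A few *key samples* point weakly toward all clusters at once, but they also carry the vectors $v_i$. We perturb the cluster samples so that any uncancelled remainder of the $v_i$ drowns this weak signal.

**Perturbations.** Put $W=rq^2$ and $\omega=1/(2WN^2)$.

**Lemma 7:** *One can construct, in time polynomial in $N$, a list $\Xi$ of at least $N$ vectors in the unit ball of $\mathbb R^N$, with $O(\log N)$-bit entries and the following property. For every $z$ with at most $rq$ nonzero entries, all but a $1/q$ fraction of $\xi\in\Xi$ satisfy $|\langle z,\xi\rangle|\ge\omega\|z\|$.* □

**Proof sketch:** Isolate the largest entry of $z$ by hashing, and give it an independent coefficient (Appendix E). □

**The dataset.** Let $\mathbf 1\in\mathbb R^q$ be the all-ones vector, and put $c_j=e_j-\mathbf1/(2q)$. Then
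$$\langle c_j,\mathbf1\rangle=\tfrac12,\qquad \|c_j\|\le1,\qquad\langle c_j,c_l\rangle=-\tfrac{3}{4q}\quad(j\ne l).\tag{2}$$
Let $\tau=\omega\rho/(4q)$. The signed samples lie in $\mathbb R^q\times\mathbb R^N$.

- *Cluster $j$*, for $1\le j\le q$, contains the pair $\frac12(c_j,\xi)$ and $\frac12(c_j,-\xi)$ for each $\xi\in\Xi$.
- The *key samples* are $(\tau\mathbf1,v_i)$, for $1\le i\le N$.

If $r$ of the vectors cancel, training on their key samples gives $\theta^*=(\Gamma\mathbf1/\sqrt q,0)$, which has margin $\gamma$ on every cluster sample. In the No case, a conic model on few samples is essentially no better than chance on each cluster from which nothing was selected. Appendix F verifies both claims.

## 6 Conclusion

For norm-bounded logistic regression and fixed $\zeta\le1/2$, the best polynomial-time ratio for SAP is $\Gamma^2$ up to polylogarithmic factors, assuming randomized ETH. Uniform sampling attains it without inspecting the data. Reweighting, retuning and advance knowledge of the labels do not change this.

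These are worst-case statements about high-dimensional data. They do not cover hidden layers, or learners that also train on unlabeled or weakly labeled samples. Two questions remain: (a) whether Theorem 3 holds against polynomial time assuming only P ≠ NP, and (b) whether it extends to combinations with negative coefficients.

## A Proof of Proposition 1

**Proof:** Let $\mathrm{acc}_S(\theta)$ be the mean of $G(\langle\theta,a_i\rangle)$ over $S$. Since $\mathrm{acc}_S(\theta_D)\le\mathrm{acc}_S(\theta_S)$,
$$\mathrm{acc}(\theta_D)-\mathrm{acc}(\theta_S)\le[\mathrm{acc}(\theta_D)-\mathrm{acc}_S(\theta_D)]+\sup_{\|\theta\|\le\Gamma}[\mathrm{acc}_S(\theta)-\mathrm{acc}(\theta)].$$
The first term has mean zero.

For the second, generate $S$ by drawing $m$ indices independently, and completing the distinct ones uniformly to a set of size $m$. Given $S$, the expected empirical distribution of the draws is uniform on $S$. By Jensen's inequality, it suffices to bound the expected supremum for independent draws.

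Symmetrization and contraction [23, Chapter 26] bound it by $\frac{2\Gamma}{m\ln2}\,\mathbb E\|\sum_ts_ta_{i_t}\|$, where the $s_t$ are independent uniform signs. This is at most $3\Gamma/\sqrt m$. The accuracy gap is nonnegative, so Markov's inequality gives the second claim. □

## B Proof of Theorem 2

**Proof:** We reduce from Exact Cover, which is NP-complete. Take $N-1$ nonempty subsets of a universe of size $p$. By repeating sets, assume that $N\ge p$ and that $N$ is large. Let $v_1,\dots,v_{N-1}$ be their indicator vectors, and let $v_N=(-1,\dots,-1)$. A nonempty subfamily of the $v_i$ sums to zero if and only if an exact cover exists.

*Construction.* Choose an integer $\gamma$ with $G(\gamma)\ge1-\varepsilon/2$. Put
$$q=N^{2\lceil1/\varepsilon\rceil},\qquad\Gamma=\gamma\sqrt q,\qquad b=\frac1{2\Gamma N^2},\qquad\tau=\frac{b}{4N\Gamma q}.$$
The $n=q+N$ signed samples in $\mathbb R^q\times\mathbb R^p$ are $(e_j,0)$ for $j\le q$, and the key samples $(\tau\mathbf1,bv_i)$ for $i\le N$. Each key sample has norm at most $2bN=1/(\Gamma N)$.

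The model $\theta^*=(\gamma\mathbf1,0)$ has norm $\Gamma$ and positive margins. Thus $\mathrm{acc}(\theta_D)\ge\mathrm{acc}(\theta^*)\ge(q/n)G(\gamma)\ge1-\varepsilon$.

*Yes case.* Let $S$ consist of key samples whose vectors sum to zero, so $|S|\le N\le n^\varepsilon$. By concavity, $\mathrm{acc}_S(\theta)\le G(\langle\theta,(\tau\mathbf1,0)\rangle)$. The right side is uniquely maximized over the ball at $\theta^*$, where equality holds. Hence $\theta_S=\theta^*$.

*No case.* Let $\theta=\theta_S$, and consider an unselected sample $(e_j,0)$. If $S$ contains no key sample, then $\theta_j=0$ by Equation 1.

Otherwise, the selected $v_i$ sum to a nonzero integer vector. Key samples have margins of absolute value at most $1/N$, so their coefficients in Equation 1 are within $1/(4N)$ of $1/2$. Some coordinate of $\lambda\theta$ therefore has absolute value at least $b/4$, which gives $\lambda\ge b/(4\Gamma)$. Coordinate $j$ of Equation 1 now yields $\theta_j\le\tau N/\lambda\le1/q$.

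In both situations, $\mathrm{acc}(\theta_S)\le(|S|+N+1)/n\le|S|/n+\varepsilon$.

*The ratio.* Take $\varepsilon<\min\{\zeta,(1-\zeta)/3,\delta/2\}$. The optimum is at most $n^\varepsilon$ in the Yes case. In the No case, it is at least $(1-\zeta-2\varepsilon)n\ge(1-\zeta)n/3$. □

## C Proof of Lemma 5

**Proof:** Write $\mu_g$ and $\nu_u$ for the distributions on $P_g$ and $T_u$, and put $\kappa=\varepsilon_0/8$. There are three steps.

*(1) Predicting a variable from a child subtree.* For each class $X$, fix a group $g(X)$ in its type, so that $X\subseteq P_{g(X)}$. For a word $w$, let $X_w$ be the set of variables in $X$ whose address begins with $w$. This set is empty when $|w|=J$. For every $x\in X$ and every letter $u$,
$$x\in X_{w(x)},\qquad X_{w(x)u}\subseteq X_{w(x)}\cap T_u.\tag{3}$$

Let $h(w)$ be the entropy, in bits, of the restriction of $\mu_{g(X)}$ to $X_w$. Let $h_j$ be the mean of $h(w)$ over words of length $j$. Then $h_0\le\log q$ and $h_J=0$.

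Let $f_{x,u}$ map an assignment of $X_{w(x)u}$ to the most likely value of $x$ given that assignment, under $\mu_{g(X)}$. Ties and assignments of probability zero are handled arbitrarily. Let $e_{x,u}$ be the error probability of $f_{x,u}$ under $\mu_{g(X)}$.

The binary entropy of $p$ is at least $2\min\{p,1-p\}$. Hence, by Equation 3,
$$2e_{x,u}\le H(x\mid X_{w(x)u})\le H(X_{w(x)}\mid X_{w(x)u})=h(w(x))-h(w(x)u).$$
For uniform $x\in X$, the address has uniform length and is uniform given its length. Averaging over $x\in X$ and a uniform letter $u$ gives
$$\mathbb E_{x,u}\,e_{x,u}\le\frac1{2J}\sum_{j=0}^{J-1}(h_j-h_{j+1})\le\frac{\log q}{2J}.\tag{4}$$

*(2) Transferring the predictions.* Fix a letter $u$ and a clause $C$ in group $g$. Let $x$ be a variable of $C$, with class $X$. The event that $f_{x,u}$ mispredicts $x$ depends only on $X$, and $X\subseteq P_g\cap P_{g(X)}$. Its probability under $\mu_g$ is therefore at most $e_{x,u}+\kappa$.

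Let $E_{C,u}$ be the event that the predicted values of the variables of $C$ violate $C$. Every assignment in the support of $\mu_g$ satisfies $C$, so
$$\mu_g(E_{C,u})\le\sum_{x\in C}e_{x,u}+3\kappa.$$
The event $E_{C,u}$ depends only on the inputs of the predictors. By Equation 3, these lie in $P_g\cap T_u$. Consequently,
$$\nu_u(E_{C,u})\le\sum_{x\in C}e_{x,u}+4\kappa.$$

*(3) Forming a global assignment.* Choose $u$ uniformly, draw one assignment of $T_u$ from $\nu_u$, and give every variable $x$ the value predicted by $f_{x,u}$. There are at most $4M$ variables, each in at most $d$ clauses. By Equation 4, the expected number of violated clauses is at most
$$d\cdot4M\cdot\frac{\log q}{2J}+4\kappa M<\frac{\varepsilon_0M}2+\frac{\varepsilon_0M}2.$$
Some outcome therefore violates fewer than $\varepsilon_0M$ clauses. □

## D Proof of Theorem 6

**Proof:** We reduce from Gap-3SAT, using the cells of Section 4.2. Number them $1,\dots,r$.

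*Construction.* For each pair $t<t'$, create a block of coordinates indexed by the assignments to the intersection of cells $t$ and $t'$. An empty intersection gives one coordinate.

For each cell $t$ and allowed assignment $\pi$, create a vector. For each $t'\ne t$, it has one nonzero entry in the block of $\{t,t'\}$, located at the restriction of $\pi$. The entry is $1/r$ if $t<t'$, and $-1/r$ otherwise. All remaining entries are zero.

The number of vectors and the dimension are both at most $N=r^22^{\lceil4M/K\rceil}$. Repeat vectors and add zero coordinates until both equal $N$. The construction takes time $N^{O(1)}$.

*Yes case.* The restrictions of a satisfying assignment give $r$ vectors that cancel in every block.

*No case.* Suppose that a convex combination $z$ of at most $q$ vectors has $\|z\|<\rho$. Its coefficients define a nonnegative measure on the allowed assignments of each cell $t$. Let $m_t$ be the mass of this measure, so that $\sum_tm_t=1$.

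The block of $rz$ for $\{t,t'\}$ is the difference of the marginals of the two measures. It has at most $q$ nonzero entries, so its $\ell_1$ norm is less than $r\sqrt q\,\rho=1/r^2$. It follows that $|m_t-m_{t'}|<1/r^2$ for all pairs. Hence every $m_t$ is at least $1/r-1/r^2\ge1/(2r)$.

Normalize each measure. Let $\mu$ and $\mu'$ be the resulting marginals of cells $t$ and $t'$ on their intersection. Then
$$m_t\|\mu-\mu'\|_1\le\|m_t\mu-m_{t'}\mu'\|_1+|m_t-m_{t'}|<2/r^2.$$
Their total variation distance is thus below $2/r$, which is at most $\varepsilon_0/8$ for large $M$. Lemma 5 gives an assignment that violates fewer than $\varepsilon_0M$ clauses, a contradiction.

*Parameters.* Choose $B$ with $\delta(B+1)\ge a+1$. Since $J=O(\sqrt L)$, for large $M$ we have $r\le L^{B+1}\le(\log q)^{2B+2}$. Take $A=2B+2$.

Next, $\log N=\Theta(M/K)$ and $q=M^{o(1)}$, so $q=(\log N)^{o(1)}$. Finally,
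$$r^{1-\delta}\log N=O\big(M\,L^{1-\delta(B+1)}\big)=O(M/L^a).$$
An algorithm running in time $N^{O(r^{1-\delta})}$ would solve Gap-3SAT in time $2^{O(M/\log^aM)}$, contrary to ETH. □

## E Proof of Lemma 7

**Proof:** Take a prime $P$ with $N<P\le2N$. Consider the $P(P-1)$ maps
$$\phi(i)=((si+s')\bmod P)\bmod W,\qquad 1\le s<P,\quad0\le s'<P.$$
Any two distinct indices in $\{1,\dots,N\}$ collide under at most a $1/W$ fraction of them [6].

For each such $\phi$ and each function $t:\{0,\dots,W-1\}\to\{1,\dots,W\}$, add to $\Xi$ the vector with entries $\xi_i=t(\phi(i))/(WN)$. It has norm at most 1. Since $W=(\log N)^{o(1)}$, we have $W^W\le N$ for large $N$. Hence $N\le|\Xi|\le4N^3$.

Let $z\ne0$ have at most $rq$ nonzero entries. Let $z_i$ be largest in absolute value, so that $|z_i|\ge\|z\|/N$. Except with probability at most $(rq-1)/W$, no other index in the support of $z$ collides with $i$.

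Fix such a $\phi$, and fix all values of $t$ except $t(\phi(i))$. Then $\langle z,\xi\rangle$ runs through an arithmetic progression of $W$ terms, with step $|z_i|/(WN)\ge2\omega\|z\|$. At most one term has absolute value below $\omega\|z\|$. The total failure probability is at most $rq/W=1/q$. □

## F Proofs of Theorem 3 and Corollary 4

**Proof of Theorem 3:** Use the dataset of Section 5. It has $n=N+2q|\Xi|=N^{O(1)}$ samples, dimension $q+N\le n$, and $O(\log n)$-bit entries. For large instances, all samples lie in the unit ball, $\Gamma\ge24$ and $q\ge1/\gamma$. Key samples form a fraction $f\le1/q$ of the dataset. By Theorem 6, it remains to verify the accuracy claims.

*(1) The full-data model.* The mean of the cluster samples is $(\mathbf1/(4q),0)$, of norm $\gamma/\Gamma$. By concavity, every $\theta$ with $\|\theta\|\le\Gamma$ satisfies
$$\mathrm{acc}(\theta)\le(1-f)G(\gamma)+f.\tag{5}$$
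The model $\theta^*=(\Gamma\mathbf1/\sqrt q,0)$ has margin $\gamma$ on cluster samples and positive margin on key samples. So it labels all samples correctly, and $\mathrm{acc}(\theta^*)\ge(1-f)G(\gamma)$. It follows that $\mathrm{acc}(\theta_D)\ge G(\gamma)-1/q$ and $\mathrm{acc}(\theta^*)\ge\mathrm{acc}(\theta_D)-1/q$.

*(2) Yes case.* Let $S$ consist of $r$ key samples whose vectors sum to zero. By concavity, $\mathrm{acc}_S(\theta)\le G(\langle\theta,(\tau\mathbf1,0)\rangle)$. The right side is uniquely maximized over the ball at $\theta^*$, where equality holds. Thus $\theta_S=\theta^*$.

*(3) No case: untouched clusters.* If $m\ge q$, then (a) and (b) are trivial. Part (c) then follows from Equation 5, because $G(\gamma)+1/q\le2\gamma$.

So let $m<q$, and let $\theta=(\theta',\theta'')$ be conic on $m$ samples. Let $\alpha$ and $\beta$ be the sums of its coefficients on key samples and on cluster samples, respectively. Let $z=\sum_i\alpha_iv_i$ be the contribution of the key samples to $\theta''$. Then $z$ has at most $rq$ nonzero entries, and
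$$\|z\|\ge\alpha\rho,\qquad\|\theta''-z\|\le\beta/2.$$

Call a cluster *untouched* if it contains none of the $m$ samples. By Equation 2, every untouched cluster $l$ has
$$\langle\theta',c_l\rangle=\sigma:=\frac{\tau\alpha}2-\frac{3\beta}{8q}.$$
Its pair for $\xi$ has margins $(\sigma\pm\langle\theta'',\xi\rangle)/2$.

Call a pair *neutral* if at most one of its margins is positive and its mean value of $G$ is at most $1/q$. We claim that all but a $1/q$ fraction of the pairs in an untouched cluster are neutral.

If $\sigma\le0$, the two margins of each pair have nonpositive sum. By concavity, every pair is neutral.

If $\sigma>0$, then $\beta/2<q\tau\alpha$ and $\sigma\le\tau\alpha/2$. By Lemma 7 and $\omega\rho=4q\tau$, all but a $1/q$ fraction of $\xi$ satisfy
$$|\langle\theta'',\xi\rangle|\ge\omega\rho\alpha-\beta/2\ge3q\tau\alpha\ge6q\sigma.$$
For such $\xi$, the smaller margin is at most $-5q\sigma/2<0$. There are two subcases.

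- If $\sigma\le1/q$, the mean of $G$ on the pair is at most $G(\sigma/2)\le1/q$.
- If $\sigma>1/q$, the smaller margin is below $-2$. Since $G(-2)<-1$ and $G<1$, the mean is negative.

This proves the claim. Hence on an untouched cluster, the mean of $G$ is at most $2/q$, and the correctly labeled fraction is at most $\frac12+\frac1{2q}$.

*(4) No case: summing over clusters.* Let $I$ be the set of touched clusters, so $|I|\le m$. Let $g_j$ be the mean of $G$ on cluster $j$. The untouched clusters contribute at most $2/q$ to the accuracy, and the key samples contribute at most $1/q$. Therefore
$$\mathrm{acc}(\theta)\le\frac1q\Big(\max\Big\{0,\sum_{j\in I}g_j\Big\}+3\Big).\tag{6}$$
Since $g_j<1$, this gives (a).

For (b), at most a fraction $\frac12+\frac{m+1}{2q}$ of the cluster samples is labeled correctly. Including the key samples raises this bound by at most $f/2\le1/(2q)$.

For (c), concavity gives $g_j\le G(\langle\theta',c_j\rangle/2)\le\langle\theta',c_j\rangle/(4\ln2)$. By Equation 2, $\|\sum_{j\in I}c_j\|\le\sqrt m$. So if $\|\theta\|\le\Gamma$, then $\sum_{j\in I}g_j\le3\Gamma\sqrt m/8$. With $\Gamma\ge24$, Equation 6 yields
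$$\mathrm{acc}(\theta)\le\frac{\Gamma\sqrt m}{2q}=2\gamma\sqrt{m/q}.\qquad\square$$

**Proof of Corollary 4:** Apply Theorem 3 with $\gamma=4\zeta\le2$, so that $q=\Gamma^2/(256\zeta^2)$. For large $q$, we have $r\le(\log\Gamma)^{A+1}$ and $1/q\le\zeta$. This gives the Yes case with $A'=A+1$.

By concavity, $G(\gamma)\ge\gamma G(2)/2>1.63\,\zeta$. Hence $\mathrm{acc}(\theta_D)\ge1.6\,\zeta$ for large $q$, and any model that meets the tolerance has accuracy at least $0.6\,\zeta$.

By Equation 1, weighted training on $m$ samples with radius at most $\Gamma$ gives a conic model of norm at most $\Gamma$. In the No case, part (c) then requires $8\zeta\sqrt{m/q}\ge0.6\,\zeta$. Thus
$$m\ge(0.075)^2\,q\ge2\cdot10^{-5}\,\Gamma^2/\zeta^2.$$
For large $\Gamma$, this exceeds $r\,\Gamma^2/(\log\Gamma)^{A'+1}$. An algorithm with the stated ratio would therefore distinguish the two cases. □
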